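# Converse Convergence Theorems for the Generalized SOR-Like Iteration Method, up to Polylogarithmic Factors

Claude

*Autonomous unpublished manuscript*

In this paper, we compare the local and global behaviour of the generalized SOR-like method for real linear complementarity problems and absolute value equations of order $n$. Local behaviour is measured at solutions without zero components, in the worst case over all right-hand sides. For all positive relaxation parameters, the best global Lipschitz constant of the iteration is at most $C(1+\ln n)^{5/2}$ times its local convergence factor, where $C$ is an absolute constant. We also show that the usual norm hypothesis is necessary for local convergence of the one-parameter SOR-like method, up to diagonal scaling and a factor of the same order. With two parameters, local convergence is possible for scaled norms of order $n$, and this order is sharp. The main tool recovers a zero-free polydisk of a multi-affine polynomial from its restrictions to finitely many lines. We do not determine whether the logarithmic factors are necessary.

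## 1. Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(q,M)$ asks for $z\ge0$ with $Mz+q\ge0$ and $z^T(Mz+q)=0$. Let $\Omega$ be a positive diagonal matrix with $\Omega+M$ nonsingular. The substitution $z=|x|+x$ turns the problem into

$$x=B|x|+c,\tag{1}$$

where $B=(\Omega+M)^{-1}(\Omega-M)$ and $c=-(\Omega+M)^{-1}q$. The absolute value equation (AVE) $Ax-|x|=b$, with $A$ nonsingular, also has the form (1), with $B=A^{-1}$ and $c=A^{-1}b$.

Li and Wu [1] proposed the generalized SOR-like method

$$x^{(k+1)}=(1-\omega)x^{(k)}+\omega\,(By^{(k)}+c),\qquad y^{(k+1)}=(1-\tau)y^{(k)}+\tau\,|x^{(k+1)}|,\tag{2}$$

with $\omega,\tau>0$. It contains the modulus iteration [2, 3], where $\omega=\tau=1$, and the SOR-like method [4], where $\omega=\tau$. Its model is the GSOR method for linear systems [5].

Such methods have been analysed in two ways. One assumes that $\|B\|$ is small and obtains global convergence [1, 4]. The other freezes the signs of $x$ and studies the eigenvalues of the resulting iteration matrix, as in [6]. These eigenvalues give the exact rate near a solution without zero components, but they do not directly control an iteration whose signs change. For a linear iteration the two approaches agree, because the spectral radius is the infimum of the operator norms. For (2), a single norm must serve $2^n$ frozen matrices. It is therefore natural to ask how far the sufficient norm condition is from the necessary spectral one.

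The closest earlier result is due to Rump [7]. His sign-real spectral radius, which decides unique solvability of (1) for all $c$ (see [8]), uses only the real eigenvalues of the column signings of $B$. It controls the diagonally scaled norm of $B$ within a factor $O(n)$, and this order cannot be improved. Friedland [9] studied the infimum of the norms of $B$ induced by absolute vector norms. In robust control, the scaled norm is compared with the structured singular value, in which all complex diagonal contractions replace the signs [10, 11]. Treil [12] proved that this ratio is unbounded over complex matrices.

In this paper, we show that for real $B$ the full spectra of the $2^n$ column signings determine the scaled norm within a polylogarithmic factor. This yields converses of the convergence theorems in [1, 4]. It also measures what the second relaxation parameter adds for local convergence.

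We use the following notation. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\rho$ is the spectral radius, and $D_d=\operatorname{diag}(d)$. We put $\ell=1+\ln n$, and $C$ denotes an absolute constant that may change from line to line. For $B\in\mathbb C^{n\times n}$, let

$$\sigma(B)=\max_{s\in\{\pm1\}^n}\rho(BD_s),\qquad \sigma_0(B)=\max_{s\in\{0,\pm1\}^n}\rho(BD_s),$$

$$\mu(B)=\max_{d\in\mathbb C^n,\ \|d\|_\infty\le1}\rho(BD_d),\qquad \delta_*(B)=\inf_S\|SBS^{-1}\|,$$

where $S$ ranges over positive diagonal matrices. Clearly $\sigma\le\sigma_0\le\mu\le\delta_*$. A polynomial is *multi-affine* if it has degree at most one in each variable.

Section 2 proves the underlying matrix inequality. Sections 3 and 4 apply it to the LCP and the AVE. Section 5 contains an example, and Section 6 concludes the paper.

## 2. Sign Patterns and the Scaled Norm

The main result on the matrix $B$ is the following.

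**Theorem 1.** *Let $B\in\mathbb R^{n\times n}$. Then*

$$\delta_*(B)\le C\ell^{5/2}\sigma(B)\qquad\text{and}\qquad\delta_*(B)\le C\ell^{3/2}\sigma_0(B).\tag{3}$$

The quantities $\sigma$ and $\sigma_0$ see the polynomial $\det(I-BD_d)$ only on finitely many lines through the origin. The central step is to pass from these lines to a polydisk. This can be done for general multi-affine polynomials.

**Theorem 2.** *Let $p$ be a multi-affine polynomial on $\mathbb C^n$ with $p(0)=1$.*

*(a) If $p(zs)\ne0$ for all complex $|z|<1$ and all $s\in\{0,\pm1\}^n$, then $p(d)\neq0$ for $\|d\|_\infty\le1/C$.*

*(b) If $p$ has real coefficients and $p(zs)\neq0$ for all complex $|z|<1$ and all $s\in\{\pm1\}^n$, then $p(d)\ne0$ for $\|d\|_\infty\le1/(160\ell)$.*

Let $\mathrm{ML}$ be the operator that deletes from a power series every monomial divisible by the square of a variable. The next lemma represents a complex weight by a Markov chain with positive transition densities. This idea is related to complex Langevin dynamics [13]. Markov chains with complex weights were used to prove zero-freeness in [14].

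**Lemma 1.** *Let $F$ be a multi-affine polynomial with $|\partial_iF|\le1$ on the closed unit polydisk for every $i$. Then $\mathrm{ML}(e^F)(d)\ne0$ whenever $\|d\|_\infty\le1/4$.*

*Proof.* Fix $d$. Let $\mathcal A$ be the space of functions holomorphic near the closed unit polydisk, and let $\mathbb T^n$ be the unit torus. For $f\in\mathcal A$, put

$$\varphi(f)=\mathrm{ML}(fe^F)(d)=\Big[\prod_{i=1}^n(1+d_i\partial_i)(fe^F)\Big](0).$$

By Cauchy's estimates, $\varphi$ is continuous for the supremum norm on $\mathbb T^n$.

The function $t_i=d_i/(1+d_i\partial_iF)$ belongs to $\mathcal A$, does not depend on $x_i$, and satisfies $|t_i|\le1/3$ on the polydisk. Define $P_if=(f+t_i\partial_if)|_{x_i=0}\in\mathcal A$. On the hyperplane $x_i=0$,

$$(1+d_i\partial_i)(fe^F)=e^F(1+d_i\partial_iF)\,P_if=(1+d_i\partial_i)\big((P_if)e^F\big).$$

Hence $\varphi(P_if)=\varphi(f)$. Moreover, Cauchy's formula gives, for $x\in\mathbb T^n$,

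$$P_if(x)=\int_{\mathbb T}f(x_1,\dots,x_{i-1},\zeta,x_{i+1},\dots,x_n)\,\big(1+2\operatorname{Re}(t_i(x)\bar\zeta)\big)\,dm(\zeta),$$

where $m$ is normalized arc length. The weight in this integral is a probability density bounded below by $1/3$.

Thus $P=P_1\cdots P_n$ acts by a Markov kernel on $\mathbb T^n$ whose density is at least $3^{-n}$. The convex hulls of the sets $P^kf(\mathbb T^n)$ are nested, and each step multiplies their diameter by at most $1-3^{-n}$. Therefore $P^kf$ converges uniformly on $\mathbb T^n$ to a constant. If $\kappa$ is this constant for $f=e^{-F}$, then

$$1=\varphi(e^{-F})=\lim_{k\to\infty}\varphi(P^ke^{-F})=\kappa\,\varphi(1).$$

Hence $\mathrm{ML}(e^F)(d)=\varphi(1)\neq0$. ∎

*Proof of Theorem 2.* Fix $i$ and write $p=p_0+d_ip_1$, where $p_0$ and $p_1$ depend only on the other variables. For $s\in\{\pm1\}^{n-1}$, define near $z=0$

$$g(z)=z\,p_1(zs)/p_0(zs).$$

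We first show that, for every $i$ and $s$,

$$g\text{ extends holomorphically to }|z|<\eta\text{, with }|g|\le1,\tag{4}$$

where $\eta=1/C$ in case (a) and $\eta=1/(10\ell)$ in case (b).

In case (a), $g$ is holomorphic in the unit disk, omits the values $\pm1$, and vanishes at $0$. Schottky's theorem [15] bounds such a function on $|z|\le1/2$ by an absolute constant. Schwarz's lemma then gives (4).

In case (b), the function

$$f(z)=\frac12\log\frac{p_0(zs)+zp_1(zs)}{p_0(zs)-zp_1(zs)},\qquad f(0)=0,$$

is holomorphic in the unit disk, and $g=\tanh f$ near $0$. The numerator and the denominator are each products of at most $n$ factors $1-z/z_j$ with $|z_j|\ge1$. Hence $|f|\le n\ln2\le n$ for $|z|\le1/2$.

A much better bound holds on the real axis. By continuity, $p$ is positive at the vertices of $[-t,t]^n$ for every $t<1$. Being multi-affine, it is positive on $(-1,1)^n$. For real $|z|\le1/2$, this gives $p_0(zs)>0$ and $|p_1(zs)|\le p_0(zs)$. Thus $|f(z)|\le\operatorname{artanh}(1/2)<0.55$.

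In the upper or lower half of the disk $|z|<1/2$, the harmonic measure of the semicircle at $z$ is

$$\frac2\pi\Big|\arg\frac{1+2z}{1-2z}\Big|\le3|z|.$$

The two-constants theorem [16] therefore gives, for $|z|\le1/(10\ell)$,

$$|f(z)|\le0.55\,(2n)^{3|z|}\le0.55\,e^{0.3}<\pi/4.$$

Since $|\tanh f|\le\tan|f|$ in this range, (4) follows.

We now treat both cases together. Put $F=\mathrm{ML}(\log p)$, using the Taylor series at $0$. Computing modulo the squares of the variables, we obtain

$$p=\mathrm{ML}(e^F),\qquad\partial_iF=\mathrm{ML}(p_1/p_0).$$

Expand $p_1/p_0=\sum_{k\ge0}h_k$ into homogeneous polynomials. By (4) and Cauchy's estimates, $|h_k(s)|\le\eta^{-k-1}$ for all sign vectors $s$.

Let $Q$ be the multi-affine polynomial obtained from $h_k$ by the substitutions $s_j^2=1$. It has degree at most $k$, its part of degree $k$ is $\mathrm{ML}(h_k)$, and $|Q|\le\eta^{-k-1}$ on the real unit cube. We use an argument of Visser [17]. In the trigonometric polynomial $\theta\mapsto Q\big((\cos(\theta+\phi_j))_j\big)$, the Fourier coefficient of order $k$ is

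$$2^{-k}\,\mathrm{ML}(h_k)\big((e^{\mathrm i\phi_j})_j\big).$$

Hence $|\mathrm{ML}(h_k)|\le2^k\eta^{-k-1}$ on the torus, and so on the unit polydisk. Summing over $k$ gives

$$|\partial_iF(d)|\le2/\eta\qquad\text{for }\|d\|_\infty\le\eta/4.$$

Lemma 1, applied to $x\mapsto F(\eta x/4)$, shows that $p(d)\ne0$ for $\|d\|_\infty\le\eta/16$. ∎

**Corollary 1.** *Every complex square matrix satisfies $\mu(B)\le C\sigma_0(B)$. Every real square matrix satisfies $\mu(B)\le160\,\ell\,\sigma(B)$.*

*Proof.* Apply Theorem 2 to $p(d)=\det(I-BD_d/t)$ with $t>\sigma_0(B)$ or $t>\sigma(B)$, respectively. If $\lambda\neq0$ is an eigenvalue of $BD_d$ with $\|d\|_\infty\le1$, then $p(td/\lambda)=0$. Thus $t/|\lambda|$ exceeds the radius in Theorem 2. ∎

To pass from $\mu$ to $\delta_*$, we use a vector-valued version of $\mu$. For $G\in\mathbb C^{n\times n}$ and an integer $r\ge1$, let $\mu_r(G)$ be the maximum of $\rho(\Delta(G\otimes I_r))$ over block diagonal contractions $\Delta$ with $n$ complex blocks of order $r$. Equivalently, $\mu_r(G)$ is the largest $\gamma$ for which some nonzero $X\in\mathbb C^{n\times r}$ has rows satisfying

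$$\|(GX)_i\|\ge\gamma\|X_i\|,\qquad i=1,\dots,n.\tag{5}$$

Indeed, an eigenvector gives (5). Conversely, (5) provides contractions mapping $(GX)_i$ to $\gamma X_i$.

We have $\mu_1=\mu$, and $\mu_r$ is continuous. By Vesentini's theorem, the logarithm of the spectral radius of a holomorphic matrix function is subharmonic [16]. The same therefore holds for $\ln\mu_r$.

By (5), multiplying the rows of $G$ by numbers of modulus one does not change $\mu_r(G)$. A subharmonic function that depends only on the real part of its argument is convex. Hence, if $\mu_r(G)>0$, the function

$$t\mapsto\ln\mu_r(e^{D_t}G),\qquad t\in\mathbb R^n,\tag{6}$$

is finite and convex. It is nondecreasing in each $t_i$, and it increases by $\lambda$ when every $t_i$ does. Its subgradients are thus probability vectors.

The next lemma uses semidefinite duality [10] and Gaussian rank reduction [18] in a standard way.

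**Lemma 2.** *Let $G\in\mathbb C^{n\times n}$. Then $\mu_r(G)\le4n\,\mu(G)$ for every $r$, and $\delta_*(G)\le6\mu_r(G)$ for $r\ge\ell$.*

*Proof.* Let $X\ne0$ satisfy (5), put $Y=GX$, and let $g$ be a standard complex Gaussian vector. Each of the events

$$|Y_ig|^2<\|Y_i\|^2/(4n),\qquad|X_ig|^2>4n\|X_i\|^2$$

has probability at most $1/(4n)$. Some $g$ with $Xg\ne0$ avoids all $2n$ events. Then $Xg$ satisfies (5) with constant $\gamma/(4n)$, which proves the first claim.

Now let $0<\gamma<\delta_*(G)$. There is a matrix $Z\succeq0$ of trace one such that $GZG^*-\gamma^2Z$ has nonnegative diagonal. Otherwise, separating the compact convex set of these diagonals from $\mathbb R^n_+$ would give a diagonal $W\succeq0$ with $G^*WG\prec\gamma^2W$. This would force $W\succ0$ and $\delta_*(G)<\gamma$.

Write $Z=XX^*$, so that $X$ satisfies the inequalities (5). Let $\Gamma$ be a standard complex Gaussian matrix with $r$ columns. For a unit row vector $v$, Chernoff's bounds give

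$$\Pr(\|v\Gamma\|^2>4r)\le(4e^{-3})^r\le e^{-r},\qquad\Pr(\|v\Gamma\|^2<r/8)\le(e^{7/8}/8)^r\le e^{-r}.$$

Since $2ne^{-r}<1$, some nonzero $X\Gamma$ satisfies (5) with constant $\gamma/\sqrt{32}$. ∎

**Lemma 3.** *If $B$ is real, then $\mu_r(B)\le128\sqrt r\,\ell\,\mu(B)$.*

*Proof.* By homogeneity, it suffices to assume $\mu(B)\le1/2$ and $\mu_r(B)>0$, and to prove $\mu_r(B)\le64\sqrt r\,\ell$. For $\|d\|_\infty\le1$, put

$$G(d)=(I-BD_d)^{-1}B,\qquad H(d)=(I-D_d^2)G(d).$$

Then

$$Y=G(d)X\iff Y=B(X+D_dY).\tag{7}$$

If $\mu(G(d))>1$, then (5) and (7) give $\mu(B)>1/2$. Hence $\mu(G(d))\le1$, and Lemma 2 gives $\mu_r(H(d))\le8n$.

*Step 1: an extremal real point.* The function

$$\Phi(t)=\max_{d\in[-1,1]^n}\ln\mu_r(e^{D_t}H(d))$$

is finite and convex. Fix a point $t$ with $\|t\|_\infty\le\ln2$ at which it is differentiable. Let $d^\circ$ attain the maximum there, and put $\gamma=e^{\Phi(t)}\ge\mu_r(B)/2$.

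The convex function $\psi(t')=\ln\mu_r(e^{D_{t'}}H(d^\circ))$ touches $\Phi$ from below at $t$. It therefore has a unique subgradient $\pi$ at $t$ and is differentiable there.

Put $w_i=1-(d^\circ_i)^2$. Choose $X\neq0$ and $Y=G(d^\circ)X$ with

$$e^{t_i}w_i\|Y_i\|\ge\gamma\|X_i\|\qquad\text{for all }i.\tag{8}$$

For $i\in J=\{i:\pi_i>0\}$, we have $X_i\neq0$ and equality in (8). Otherwise $t_i$ could be lowered slightly without lowering $\psi$.

*Step 2: aligning the rows.* Identify $\mathbb C^r$ with $\mathbb R^{2r}$. Since $G(d^\circ)$ is real, we may apply one real orthogonal map to all rows of $X$ and $Y$. This preserves both $Y=G(d^\circ)X$ and (8).

Choose this map at random from Haar measure. For $i\in J$, let $\theta_i$ be the real angle between $X_i$ and $Y_i$. Their normalized Hermitian inner product has real part $\cos\theta_i$ and imaginary part $\xi_i\sin\theta_i$, where $\xi_i$ is distributed as a coordinate of a uniform unit vector in $\mathbb R^{2r-1}$. We have $\mathbb E|\xi_i|\ge1/(2\sqrt r)$. By Jensen's inequality, some choice of the map therefore gives

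$$\sum_{i\in J}\pi_i\kappa_i\ge\frac1{2\sqrt r},\qquad\kappa_i=\frac{|\langle X_i,Y_i\rangle|}{\|X_i\|\,\|Y_i\|}.\tag{9}$$

*Step 3: growth in a complex direction.* For $i\in J$, choose $a_i$ of modulus one with $\operatorname{Re}\langle X_i,a_iY_i\rangle=|\langle X_i,Y_i\rangle|$. Put $a_i=0$ for $i\notin J$. Define

$$d_i(v)=\frac{d_i^\circ+\tanh v_i}{1+d_i^\circ\tanh v_i},\qquad|\operatorname{Im}v_i|<3/4.$$

This map is holomorphic, takes values in the closed unit polydisk, and is real for real $v$.

For small $\varepsilon>0$, let $d=d(\varepsilon a)$, so that $d_i=d_i^\circ+\varepsilon a_iw_i+O(\varepsilon^2)$. By (7), the matrix $X'=X-(D_d-D_{d^\circ})Y$ satisfies $G(d)X'=Y$. Put $\beta_i=0$ for $i\notin J$, and

$$\beta_i=\ln\frac{|1-d_i^2|\,\|X_i\|}{w_i\,\|X_i'\|}\qquad\text{for }i\in J.$$

Then $\beta=O(\varepsilon)$. Equality in (8) gives, for $i\in J$,

$$\beta_i=\varepsilon\big(\gamma e^{-t_i}\kappa_i-2d_i^\circ\operatorname{Re}a_i\big)+O(\varepsilon^2)\ge\varepsilon(\gamma\kappa_i/2-2)-O(\varepsilon^2).$$

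Let $\psi_\varepsilon(t')=\ln\mu_r(e^{D_{t'}}H(d))$. Using $X'$ in (5) shows that $\psi_\varepsilon(t-\beta)\ge\ln\gamma$. If $\pi^\varepsilon$ is a subgradient of $\psi_\varepsilon$ at $t-\beta$, then

$$\psi_\varepsilon(t)\ge\ln\gamma+\langle\pi^\varepsilon,\beta\rangle.$$

As $\varepsilon\downarrow0$, every limit point of the probability vectors $\pi^\varepsilon$ is a subgradient of $\psi$ at $t$, by continuity of $\mu_r$. Thus $\pi^\varepsilon\to\pi$, and (9) yields

$$\liminf_{\varepsilon\downarrow0}\frac{\psi_\varepsilon(t)-\ln\gamma}{\varepsilon}\ge\frac{\gamma}{4\sqrt r}-2.\tag{10}$$

*Step 4: an upper bound on the growth.* The function

$$u(\zeta)=\ln\mu_r\big(e^{D_t}H(d(\varepsilon\operatorname{Re}a+\zeta\operatorname{Im}a))\big)$$

is subharmonic near the strip $0\le\operatorname{Im}\zeta\le1/2$. It is at most $\ln(16n)$ on the strip and at most $\ln\gamma$ on the real axis. The three-lines theorem [16] gives

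$$\psi_\varepsilon(t)=u(\mathrm i\varepsilon)\le\ln\gamma+2\vareps\ln(16n/\gamma).$$

Together with (10), this shows that either $\gamma\le1$ or $\gamma\le8\sqrt r\,(1+\ln(16n))$. In both cases $\gamma\le32\sqrt r\,\ell$. Hence $\mu_r(B)\le64\sqrt r\,\ell$. ∎

*Proof of Theorem 1.* Lemmas 2 and 3 with $r=\lceil\ell\rceil$ give $\delta_*(B)\le C\ell^{3/2}\mu(B)$. Corollary 1 now gives both inequalities in (3). ∎

## 3. Generalized SOR-Like Method for LCP

Put $\alpha=1-\omega$ and $\beta=1-\tau$. Freezing the signs of $x^{(k+1)}$ in (2) at $s$ gives the iteration matrix

$$M_{\omega,\tau}(s)=\begin{pmatrix}\alpha I&\omega B\\ \tau\alpha D_s&\beta I+\omega\tau D_sB\end{pmatrix}.$$

Define the *local convergence factor*

$$r_{\rm loc}=\max_{s\in\{\pm1\}^n}\rho(M_{\omega,\tau}(s)).$$

Near a solution with sign pattern $s\in\{\pm1\}^n$, each step multiplies the error by exactly $M_{\omega,\tau}(s)$. Every pattern occurs, since $x=s$ solves (1) for $c=s-B|s|$. Thus $r_{\rm loc}<1$ if and only if, for every right-hand side, every solution without zero components gives an asymptotically stable fixed point of (2).

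The iteration matrices of [1] also allow zero signs. We write $r_0$ for the corresponding maximum over $s\in\{0,\pm1\}^n$.

Finally, let $r_{\rm glob}$ be the infimum of all $\theta$ for which, in some norm on $\mathbb R^{2n}$, the map (2) is $\theta$-Lipschitz for every $c$. If $r_{\rm glob}<1$, then (1) has a unique solution for every $c$, and (2) converges to it linearly from every starting point.

**Theorem 3.** *Let $B\in\mathbb R^{n\times n}$ and $\omega,\tau>0$. Then*

$$r_{\rm loc}\le r_{\rm glob}\le C\ell^{5/2}r_{\rm loc}\qquad\text{and}\qquad r_{\rm glob}\le C\ell^{3/2}r_0.\tag{11}$$

*Proof.* The first inequality holds because each $M_{\omega,\tau}(s)$ with $s\in\{\pm1\}^n$ is a derivative of the map (2).

One block row operation gives

$$\det(zI-M_{\omega,\tau}(s))=\det\big((z-\alpha)(z-\beta)I-\omega\tau z\,BD_s\big).$$

The eigenvalues of $M_{\omega,\tau}(s)$ are therefore the roots of

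$$z^2-(\alpha+\beta+\omega\tau\lambda)z+\alpha\beta=0,\tag{12}$$

where $\lambda$ ranges over the eigenvalues of $BD_s$.

Choose such a $\lambda$ with $|\lambda|=\sigma(B)$. Replacing $s$ by $-s$ replaces $\lambda$ by $-\lambda$. The sums and products of the roots of (12) thus satisfy

$$|\alpha+\beta\pm\omega\tau\lambda|\le2r_{\rm loc},\qquad|\alpha\beta|\le r_{\rm loc}^2.$$

Since $(|\alpha|+|\beta|)^2\le(\alpha+\beta)^2+4|\alpha\beta|$, it follows that

$$\omega\tau\,\sigma(B)\le2r_{\rm loc},\qquad|\alpha|+|\beta|\le3r_{\rm loc}.\tag{13}$$

We now use the comparison argument of [1] in a scaled norm. Let $S$ be positive diagonal and $\delta=\|SBS^{-1}\|$. For the difference $(e^x,e^y)$ of two iterates, one step of (2) gives

$$\begin{pmatrix}\|Se^x_{k+1}\|\\ \|Se^y_{k+1}\|\end{pmatrix}\le K\begin{pmatrix}\|Se^x_k\|\\ \|Se^y_k\|\end{pmatrix},\qquad K=\begin{pmatrix}|\alpha|&\omega\delta\\ \tau|\alpha|&|\beta|+\omega\tau\delta\end{pmatrix}.$$

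The matrix $K$ has nonnegative entries and determinant $|\alpha\beta|\geq0$, so $\rho(K)\le\operatorname{tr}K$. For every $\theta>\rho(K)$, there is a positive vector $v$ with $v^TK\le\theta v^T$. The map (2) is then $\theta$-Lipschitz in the norm $v_1\|Sx\|+v_2\|Sy\|$. Hence

$$r_{\rm glob}\le|\alpha|+|\beta|+\omega\tau\,\delta_*(B).$$

Theorem 1 and (13) give the second inequality. The third follows in the same way, with $\sigma_0$ and $r_0$ in place of $\sigma$ and $r_{\rm loc}$. ∎

The convergence theorem for the LCP in [1] assumes that $M$ is non-Hermitian positive definite, meaning $M+M^T\succ0$. Sufficiently fast local convergence forces this property, up to row scaling.

**Corollary 2.** *There is an absolute constant $c_0>0$ with the following property. Let $M$ be real, let $\Omega$ be positive diagonal with $\Omega+M$ nonsingular, and let $\omega,\tau>0$. If $r_{\rm loc}\le c_0\ell^{-5/2}$, then:*

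*(i) the method (2) converges from every starting point for every $q$, and $|x^{(k)}|+x^{(k)}$ tends to the unique solution of LCP$(q,M)$;*

*(ii) $WM$ is non-Hermitian positive definite for some positive diagonal $W$.*

*Proof.* For small $c_0$, Theorem 3 gives $r_{\rm glob}<1$, which proves (i). Also, (13) gives $\omega,\tau\ge1/2$, and hence $\sigma(B)\le8r_{\rm loc}$. By Theorem 1, $\|SBS^{-1}\|<1$ for some positive diagonal $S$.

With $N=S\Omega^{-1}MS^{-1}$, we have $SBS^{-1}=(I-N)(I+N)^{-1}$. Thus $\|(I-N)v\|<\|(I+N)v\|$ for all $v\neq0$, that is, $v^TNv>0$. Taking $W=S^2\Omega^{-1}$ proves (ii). ∎

## 4. Generalized SOR-Like Method for AVE

Theorem 3 applies to the AVE with $B=A^{-1}$. If $\delta_*(A^{-1})<1$, then the choice $\omega=\tau=1$ converges globally. The next result bounds how far relaxation can extend this range.

**Theorem 4.** *Let $A\in\mathbb R^{n\times n}$ be nonsingular, let $\omega,\tau>0$, and suppose that $r_{\rm loc}<1$.*

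*(i) If $\omega=\tau$, then $\delta_*(A^{-1})\le C\ell^{5/2}$, independently of $\omega$.*

*(ii) In general,*

$$\delta_*(A^{-1})\le\min\Big\{\frac{C\ell^{5/2}}{\omega\tau},\ (3+2\sqrt2)\,n\Big\}.$$

*Proof.* (i) Let $\lambda$ be an eigenvalue of some $BD_s$ with $s\in\{\pm1\}^n$, and let $\kappa^2=\pm\lambda$. If $\xi^2-\omega\kappa\xi-\alpha=0$, then $z=\xi^2$ solves (12) for the eigenvalue $\pm\lambda$. Hence $|\xi|<1$.

The two roots $\xi$ have the real product $-\alpha$. They can therefore be written as $\rho_1e^{\mathrm i\theta}$ and $\rho_2e^{-\mathrm i\theta}$ with $\rho_1,\rho_2\in(-1,1)$. It follows that

$$\omega\,|\operatorname{Re}\kappa|\le|\rho_1+\rho_2|<1+\rho_1\rho_2=\omega.$$

Taking $\kappa=\sqrt\lambda$ and $\kappa=\mathrm i\sqrt\lambda$ gives $|\lambda|<2$. Thus $\sigma(B)<2$, and Theorem 1 applies.

(ii) The first bound follows from (13) and Theorem 1. For the second, let $\lambda$ be a real eigenvalue of some $BD_s$. The quadratic (12) is positive at $z=1$, where it equals $\omega\tau(1-\lambda)$. By symmetry, $|\lambda|<1$.

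Rump [7] proved that the geometric mean of $|B_{i_1i_2}|,\dots,|B_{i_ki_1}|$ along any cycle is at most $3+2\sqrt2$ times the largest modulus of such a real eigenvalue. All these means are therefore below $3+2\sqrt2$. As usual for maximal cycle means, a diagonal similarity then brings every entry of $B$ below this number in modulus. Hence $\delta_*(B)\le(3+2\sqrt2)n$. ∎

Comparing Theorem 4 with [4], we see that the norm condition for the SOR-like method is necessary up to diagonal scaling and a polylogarithmic factor. The next section shows that this fails once two independent parameters are allowed.

## 5. An Example

**Example 1.** Let $n\ge8$ be even, and let $T_{ij}=\operatorname{sign}(j-i)$. This matrix also appears in [7]. Its principal minors equal $1$ in even orders and $0$ in odd orders, as follows by expanding the Pfaffian along a row. Take $A=2T^{-1}$, so that $B=T/2$.

For $s\in\{\pm1\}^n$ and $m=|\sum_is_i|$,

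$$\det(\lambda I-TD_s)=\tfrac12\Big[\prod_i(\lambda+s_i)+\prod_i(\lambda-s_i)\Big]=\tfrac12(\lambda^2-1)^{(n-m)/2}\big[(\lambda+1)^m+(\lambda-1)^m\big].$$

Each eigenvalue of $BD_s$ is thus either $\pm1/2$ or purely imaginary with modulus at most $\frac12\cot\frac{\pi}{2n}\le n/2$. The skew-symmetric matrix $B$ attains this modulus, so

$$\delta_*(B)=\sigma(B)=\tfrac12\cot\tfrac{\pi}{2n}\ge n/4.$$

We compare three choices of parameters.

*Equal parameters.* Since $\sigma(B)\ge2$, the proof of Theorem 4(i) shows that $r_{\rm loc}\ge1$ for every $\omega=\tau$.

*The choice $\omega=1$, used in the experiments of [1].* One root of (12) is $1-\tau+\mathrm i\tau\sigma(B)$. Minimizing its modulus over $\tau$ gives

$$r_{\rm loc}\ge(1+\sigma(B)^{-2})^{-1/2}\ge1-8/n^2.$$

*The choice $\omega=1/(2n)$, $\tau=2-\omega$.* Put $h=\omega\tau=1-\alpha^2\in[1/(2n),1/n]$. Equation (12) becomes $z^2-h\lambda z-\alpha^2=0$. For imaginary $\lambda$, we have $h|\lambda|\le2\alpha$, so both roots have modulus $\alpha$.

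For $\lambda=1/2$, the root of larger modulus is positive. It is less than $1-h/4$, because the quadratic equals $3h^2/16>0$ there. The case $\lambda=-1/2$ is symmetric. Hence

$$r_{\rm loc}\le1-1/(8n).$$

The order $n$ in Theorem 4(ii) is therefore attained. This example concerns only local convergence at solutions without zero components.

## 6. Conclusion

For real data, the frozen iteration matrices of the generalized SOR-like method determine its best global Lipschitz constant within a factor $O((1+\ln n)^{5/2})$. For local convergence at solutions without zero components and all right-hand sides, one relaxation parameter permits only polylogarithmic scaled norms, whereas two permit order $n$.

The results do not say that $r_{\rm loc}<1$ alone implies global convergence. We have not decided whether the logarithms in Theorem 1 can be replaced by a constant, or whether the method converges globally in Example 1.
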